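\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,mathrsfs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\nc}{\newcommand}
\nc{\RR}{\mathbb{R}} \nc{\CC}{\mathbb{C}} \nc{\PP}{\mathbb{P}}
\nc{\bA}{\mathbf{A}} \nc{\bB}{\mathbf{B}} \nc{\bC}{\mathbf{C}} \nc{\bI}{\mathbf{I}}
\nc{\bK}{\mathbf{K}} \nc{\bL}{\mathbf{L}} \nc{\bM}{\mathbf{M}} \nc{\bN}{\mathbf{N}}
\nc{\bP}{\mathbf{P}} \nc{\bQ}{\mathbf{Q}} \nc{\bR}{\mathbf{R}} \nc{\bS}{\mathbf{S}}
\nc{\bT}{\mathbf{T}} \nc{\bU}{\mathbf{U}} \nc{\bW}{\mathbf{W}} \nc{\bX}{\mathbf{X}}
\nc{\bY}{\mathbf{Y}} \nc{\bZ}{\mathbf{Z}} \nc{\bPi}{\boldsymbol{\Pi}}
\nc{\Vh}{\mathrm{V}} \nc{\Edge}{\mathcal{E}} \nc{\cC}{\mathcal{C}} \nc{\cX}{\mathcal{X}}
\nc{\cP}{\mathcal{P}} \nc{\cI}{\mathcal{I}} \nc{\cW}{\mathcal{W}} \nc{\sT}{\mathscr{T}}
\nc{\curl}{\operatorname{curl}} \nc{\dv}{\operatorname{div}}
\nc{\diag}{\operatorname{diag}} \nc{\rg}{\operatorname{range}}
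\nc{\tr}{\operatorname{tr}} \nc{\Imm}{\operatorname{Im}}
\nc{\tn}[1]{|\!|\!|#1|\!|\!|} \nc{\jb}[1]{\langle #1\rangle}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newenvironment{pf}{\noindent\textbf{Proof:}\par}{\hfill$\Box$\par\medskip}

\title{Optimal transmission matrices for nonlocal Schwarz methods\\ in time-harmonic electromagnetics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We optimize the nonlocal Schwarz method of Claeys, Collino and Parolin over all
its admissible transmission matrices. For any partition of a symmetric, passive
and invertible discrete problem, the inf-sup constant of the skeleton equation is
log-concave along matrix geometric means. A linear matrix inequality determines
its supremum up to a factor $\sqrt2$, and exactly in the absence of losses. The
inverse of this constant is comparable to the number of sweeps that an averaged
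fixed point iteration needs to halve the error, in the norm of the method.

We then estimate this number for Maxwell's equations at wavenumber $\kappa$, in a
homogeneous convex polyhedron with an impedance boundary condition and on
sufficiently fine quasi-uniform meshes. On a fixed polyhedral partition in which
only one subdomain meets the outer boundary, cross-points being allowed,
$O(\log^4\kappa)$ sweeps are achievable, while the Despr\'es and Schur complement
matrices need at least $c\kappa^{1/2}$. For every choice of matrices, periodic
ridges of height $\delta\le\kappa^{-1/2}$ on one interface can force
$c\kappa^{3/2}\delta$ sweeps, and cutting a cube into $J$ cubes of side at least
$1/\kappa$ forces $cJ^{1/3}$.
\end{abstract}

\section*{Introduction}

Following Despr\'es~\cite{De}, non-overlapping domain decomposition methods for
waves couple their subdomains through impedance conditions. Optimized Schwarz
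Methods (OSM) take their name from the problem of finding the impedance that
gives the fastest iteration. This problem is usually studied by Fourier analysis,
on half-spaces or strips and within a family with a few parameters,
see~\cite{GMN} for acoustics, \cite{DGG} for electromagnetics and the
survey~\cite{GZ}. Conditions giving convergence in finitely many steps are known
for strips~\cite{NRS} and, if all subdomains communicate, for general
partitions~\cite{GK}. For wave problems they are not positive definite, so they
lie outside the class where an energy argument guarantees convergence~\cite{CGJ}.

That energy argument was carried over to partitions with cross-points by means of
a nonlocal exchange operator~\cite{CP}. Claeys, Collino and Parolin~\cite{CCP}
gave a matrix form of the method for Maxwell's equations, in which each subdomain
may be assigned any real symmetric positive definite (SPD) transmission matrix.
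They tested two choices, and observed iteration counts that grow with the
wavenumber $\kappa$ and like $J^{1/3}$ with the number $J$ of subdomains in three
dimensions. The existing theory~\cite{CP,Cl23,Pe} bounds the rate of a given
choice. For the Helmholtz equation in a convex polyhedron, for instance, it gives
an inf-sup constant of order at least $1/\kappa$~\cite{Cl23}. It does not say
which matrices are best, nor whether the observed growth comes from the matrices
or from the method. Work on overlapping methods with perfectly matched
layers~\cite{GGGLS} or on coarse spaces~\cite{Cl26} concerns different algorithms.

We address these questions in three steps. Throughout, speed is measured by the
number of sweeps that an averaged fixed point iteration needs to halve the error,
in the norm induced by the transmission matrices. Upper bounds on this number
also hold for \textsc{gmres} in that norm. Lower bounds need not.

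First, we solve the optimization problem for arbitrary partitions, meshes and
passive reciprocal media. The inf-sup constant is geodesically log-concave, so
every local maximum is global. Reciprocity then reduces the problem to a linear
matrix inequality (Theorem~\ref{th:sdp}). For lossless problems this gives the
best convergence factor of the Richardson algorithm exactly. The optimum does not
change when the skeleton is thickened, an option left unexplored in~\cite{CCP}.

Second, for a homogeneous medium in a convex polyhedron and fine meshes, we prove
lower bounds valid for all transmission matrices. The growth like $J^{1/3}$ cannot
be avoided on regular partitions into subdomains of diameter at least $1/\kappa$,
although the exchange is global (Theorem~\ref{th:J}). On an interface with ridges
half a wavelength apart, whose height is a fixed fraction of the wavelength, a
growth like $\kappa^{1/2}$ cannot be avoided either (Theorem~\ref{th:low}).

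Third, in the same setting, we show that on fixed polyhedral partitions the power
growth in $\kappa$ is due to the matrices. If only one subdomain meets the outer
boundary, $O(\log^4\kappa)$ sweeps suffice for a suitable choice
(Theorem~\ref{th:up}), against at least $c\kappa^{1/2}$ for the two choices
of~\cite{CCP}. These matrices are built from the global problem, and we do not
claim that they are cheap to compute.

Several ideas are borrowed. The description of the skeleton equation by a pair of
subspaces comes from~\cite{CP,Cl23}. Minimizing a norm over block diagonal
scalings, with its convexity and duality, is classical in robust
control~\cite{PD,SO}, and semidefinite programs are used in~\cite{GB} to select
metrics for Douglas--Rachford splitting of strongly convex problems. The geometric
mean of a metric with its symplectic dual appears in quantum
information~\cite{LHAW}, and norms built from matrix products go back
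to~\cite{RS}. Glancing beams are used as test functions in~\cite{HT}. Our glancing
weight is related to the damped square root of~\cite{EB} and to the restriction
estimates of~\cite{Ga}.

The paper is organized as follows. Section~\ref{sec:skel} recalls the skeleton
formulation, and Section~\ref{sec:cald} expresses its inf-sup constant through a
projector that does not involve the transmission matrices. The optimization is
carried out in Section~\ref{sec:opt}. The lower bounds for Maxwell's equations are
proved in Section~\ref{sec:low} and the upper bound in Section~\ref{sec:up}.

\section{The skeleton formulation}\label{sec:skel}

\subsection{Matrices and assumptions}
We keep the notation of~\cite{CCP}. The domain $\Omega$ is split into $J\ge2$
subdomains $\Omega_j$ resolved by a tetrahedral mesh. The edges of $\Omega$ and
$\Omega_j$ form the sets $\Edge$ and $\Edge_j$, and $\Sigma$ consists of the edges
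shared by several subdomains. An extended skeleton is any set $\Gamma$ with
$\Sigma\subset\Gamma\subset\Edge$, and $\Gamma_j:=\Gamma\cap\Edge_j$. We write
$\Vh(\mathcal F):=\CC^{\mathcal F}$, $\Vh(\Edge_\oplus):=\prod_j\Vh(\Edge_j)$ and
$\Vh(\Gamma_\oplus):=\prod_j\Vh(\Gamma_j)$. The boolean restriction matrices are
\[
\bR_j:\Vh(\Edge)\to\Vh(\Edge_j),\qquad \bQ_j:\Vh(\Gamma)\to\Vh(\Gamma_j),\qquad
\bB_j:\Vh(\Edge_j)\to\Vh(\Gamma_j).
\]
Stacking the first two families gives $\bR$ and $\bQ$, and $\bB:=\diag(\bB_j)$.
The subdomain matrices form $\bA:=\diag(\bA_j)$. Until Section~\ref{sec:low} we
only assume that
\begin{equation}\label{hyp}
\bA^\top=\bA,\qquad \cP(u):=-\Imm(u^*\bA u)\ge0\ \ \forall u,\qquad
\bA_\Omega:=\bR^\top\bA\bR\ \text{ is invertible.}
\end{equation}
This holds for the heterogeneous Maxwell problems of~\cite{CCP}. We call the
problem \emph{lossless} if $\bA$ is real.

Let $\sT$ be the set of transmission matrices $\bT=\diag(\bT_1,\dots,\bT_J)$, where
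$\bT_j$ is real and SPD on $\Vh(\Gamma_j)$. For a positive definite matrix $\bX$ we
set $\|x\|_\bX^2:=x^*\bX x$ and use the same symbol for the induced operator norm.
The skeleton equation is $(\bI+\bPi\bS)p=\mathbf b$, where
\[
\bP:=\bQ(\bQ^\top\bT\bQ)^{-1}\bQ^\top\bT,\qquad \bPi:=2\bP-\bI,\qquad
\bS:=\bI+2\imath\bB(\bA-\imath\bB^\top\bT\bB)^{-1}\bB^\top\bT .
\]
We use the following facts from~\cite[Sections 2 and 3]{CCP}, whose proofs rely
only on~\eqref{hyp}. One has $\rg(\bB\bR)=\rg\bQ$ and
$\ker\bR^\top=\bB^\top\ker\bQ^\top$. The matrices $\bA-\imath\bB^\top\bT\bB$ and
$\bI+\bPi\bS$ are invertible. In the norm $\|\cdot\|_\bT$, the matrix $\bP$ is the
orthogonal projection onto $\rg\bQ$, $\bPi$ is an isometry, and $\bS$ is
non-expansive, and isometric in the lossless case.

\subsection{Measuring the speed of convergence}
The quantity to be maximized is the inf-sup constant
\[
\gamma(\bT):=\min_{p\ne0}\frac{\|(\bI+\bPi\bS)p\|_\bT}{\|p\|_\bT}.
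\]
A \emph{sweep} is an application of $p\mapsto\mathbf b-\bPi\bS p$, that is one
parallel round of local solves and one exchange. An \emph{averaged iteration} with
$n$ sweeps returns a fixed convex combination of the initial guess and the next $n$
iterates. It multiplies the error by $\phi(-\bPi\bS)$, where $\phi$ is a polynomial
of degree at most $n$ with non-negative coefficients and $\phi(1)=1$. The damped
Richardson algorithm is an example. Let $n(\bT)$ be the least $n$ for which such a
polynomial satisfies $\|\phi(-\bPi\bS)\|_\bT\le1/2$.

\begin{lem}\label{lem:count}
For all $\bT\in\sT$ we have $1/(2\gamma(\bT))\le n(\bT)\le4/\gamma(\bT)$.
\end{lem}
\begin{pf}
Put $\bU=-\bPi\bS$ and $\gamma=\gamma(\bT)$. A unit vector with
$\|p-\bU p\|_\bT=\gamma$ satisfies $\|p-\bU^ip\|_\bT\le i\gamma$, so that
$\|\phi(\bU)p\|_\bT\ge1-n\gamma$. This gives the lower bound. For the upper bound
take $N=\lceil4/\gamma\rceil$ and $\phi(t)=N^{-1}\sum_{i<N}t^i$. Then
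$(\bI-\bU)\phi(\bU)=(\bI-\bU^N)/N$, hence $\|\phi(\bU)\|_\bT\le2/(N\gamma)\le1/2$.
\end{pf}

The same polynomial multiplies the residual. Therefore \textsc{gmres} in the scalar
product of $\bT$ halves the residual within $n(\bT)$ steps.

\section{Cauchy data and the Calder\'on projector}\label{sec:cald}

Both $\bPi$ and $\bS$ depend on $\bT$. To isolate this dependence, consider the two
subspaces of $\Vh(\Gamma_\oplus)^2$
\[
\cC:=\{(\bB u,q):\ \bA u=\bB^\top q\},\qquad \cX:=\rg\bQ\times\ker\bQ^\top .
\]
The first consists of the Cauchy data of local solutions, and the second of the
pairs that satisfy the transmission conditions. Neither involves $\bT$. For a pair
$y=(v,q)$ we set $\|y\|_\bT^2:=\|v\|_\bT^2+\|q\|_{\bT^{-1}}^2$. For $y\in\cC$ we also
set $\cP(y):=-\Imm(v^*q)=\cP(u)$, so that $0\le2\cP(y)\le\|y\|_\bT^2$.

\begin{lem}\label{lem:cald}
We have $\Vh(\Gamma_\oplus)^2=\cC\oplus\cX$. Let $\PP$ be the projection onto $\cC$
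along $\cX$, and let $\nu(\bT):=\|\PP\|_\bT\ge1$. Then
\begin{equation}\label{gamma}
\frac{4}{\gamma(\bT)^2}=\max_{z\ne0}\frac{\|\PP z\|_\bT^2+2\cP(\PP z)}{\|z\|_\bT^2}.
\end{equation}
Hence $\sqrt2\le\gamma(\bT)\nu(\bT)\le2$, with equality on the right in the lossless
case, and
\begin{equation}\label{count}
\nu(\bT)/4\le n(\bT)\le3\nu(\bT).
\end{equation}
\end{lem}
\begin{pf}
Given $p$, set $u=(\bA-\imath\bB^\top\bT\bB)^{-1}\bB^\top\bT p$, $v=\bB u$ and
$q=\bT(p+\imath v)$. The map $p\mapsto y=(v,q)$ is a bijection onto $\cC$, with
inverse $p=\bT^{-1}q-\imath v$. Moreover $\bS p=\bT^{-1}q+\imath v$. It follows that
\[
\|p\|_\bT^2=\|y\|_\bT^2+2\cP(y),\qquad
(\bI+\bPi\bS)p=2\bP\bT^{-1}q-2\imath(\bI-\bP)v .
\]
The last two terms are $\bT$-orthogonal, and $\ker(\bP\bT^{-1})=\ker\bQ^\top$. Thus
$\|(\bI+\bPi\bS)p\|_\bT=2\min_{x\in\cX}\|y-x\|_\bT$. As $\bI+\bPi\bS$ is invertible,
$\cC\cap\cX=\{0\}$. Both spaces have the dimension of $\Vh(\Gamma_\oplus)$, so they
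are complementary. The vectors $y-x$ are exactly the $z$ with $\PP z=y$, which
proves~\eqref{gamma}. The rest follows from the bounds on $\cP$ and from
Lemma~\ref{lem:count}.
\end{pf}

We record three properties of $\PP$. First, it has an explicit expression. Given
$z=(g,r)$, choose $u_0$ with $\bB u_0=g$ and set
\begin{equation}\label{formula}
u=u_0+\bR\bA_\Omega^{-1}\bR^\top(\bB^\top r-\bA u_0).
\end{equation}
Then $\bB u-g\in\rg\bQ$ and $\bA u-\bB^\top r\in\ker\bR^\top$. Hence
$\bA u=\bB^\top q$ with $q-r\in\ker\bQ^\top$, and $\PP z=(\bB u,q)$.

Second, $\PP$ and $\bI-\PP$ have the same norm for every scalar product, as is true
of any projection other than $0$ and $\bI$, see~\cite{Sz}.

Third, the bilinear form $[(v,q),(g,r)]:=q^\top g-v^\top r$ vanishes on
$\cX\times\cX$. It also vanishes on $\cC\times\cC$, because $\bA^\top=\bA$. This
gives the reciprocity identity
\begin{equation}\label{recip}
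[\PP y,z]=[y,(\bI-\PP)z]\qquad\forall y,z .
\end{equation}

\section{Optimization of the transmission matrices}\label{sec:opt}

By~\eqref{count}, the best possible number of sweeps is comparable to
\[
\nu_\star:=\inf_{\bT\in\sT}\nu(\bT).
\]

\subsection{Log-concavity of the inf-sup constant}
The geometric means of two positive definite matrices are
$\bX_0\#_t\bX_1:=\bX_0^{1/2}(\bX_0^{-1/2}\bX_1\bX_0^{-1/2})^t\bX_0^{1/2}$ for
$0\le t\le1$. They are monotone in each argument, commute with inversion and act
block by block. The mean $\#:=\#_{1/2}$ is symmetric. For any matrix $\bL$,
monotonicity and the transformer inequality~\cite{KA} give the interpolation
property
\begin{equation}\label{interp}
\bL^*\bY_i\bL\le c_i\bX_i\ \ (i=0,1)\quad\Longrightarrow\quad
\bL^*(\bY_0\#_t\bY_1)\bL\le c_0^{1-t}c_1^t\,\bX_0\#_t\bX_1 .
\end{equation}

\begin{prop}\label{prop:concave}
For $\bT,\bT'\in\sT$ and $0\le t\le1$ we have
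$\gamma(\bT\#_t\bT')\ge\gamma(\bT)^{1-t}\gamma(\bT')^t$.
\end{prop}
\begin{pf}
The form $z\mapsto2\cP(\PP z)$ is non-negative, so it equals $|\mathbf Dz|^2$ for a
matrix $\mathbf D$ independent of $\bT$. By~\eqref{gamma}, $2/\gamma(\bT)$ is the norm
of the fixed map $z\mapsto(\PP z,\mathbf Dz)$, from the metric
$\diag(\bT,\bT^{-1})$ to the metric $\diag(\bT,\bT^{-1},\bI)$. Apply~\eqref{interp}.
\end{pf}

Every local maximum of $\gamma$ on $\sT$ is therefore global. If one only tunes
scalar parameters, taking $\bT=\diag(e^{s_j}\bT_j)$ with fixed $\bT_j$, then
$\log\gamma$ is an ordinary concave function of $(s_1,\dots,s_J)$.

\subsection{An exact linear matrix inequality}
The metric $\diag(\bT,\bT^{-1})$ is not linear in $\bT$. We relax it to
$\bM=\diag(\bM_{\rm D},\bM_{\rm N})$, where $\bM_{\rm D},\bM_{\rm N}\in\sT$ are
unrelated. The condition $\|\PP\|_\bM\le c$ reads
\begin{equation}\label{lmi}
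\|y\|_\bM^2\le c^2\|y-x\|_\bM^2\qquad\forall y\in\cC,\ \forall x\in\cX .
\end{equation}
For fixed $c$ this is a linear matrix inequality in $\bM$. It can be assembled
without any global solve, since local solves provide a basis of $\cC$. The next
result shows that nothing is lost in the relaxation. For a Hermitian matrix $\bZ$
on $\Vh(\Gamma_\oplus)^2$, let $\mathscr D(\bZ)$ be obtained by keeping the real
parts of the $2J$ diagonal blocks and setting the other blocks to zero.

\begin{thm}\label{th:sdp}
Assume~\eqref{hyp}.
\begin{itemize}
\item[i)] If $\bM$ satisfies~\eqref{lmi}, then
$\bT:=\bM_{\rm D}\#\bM_{\rm N}^{-1}$ belongs to $\sT$ and $\nu(\bT)\le c$. Hence
$\nu_\star$ is the infimum of the $c>0$ for which~\eqref{lmi} has a solution, and
\[
\sqrt2/\nu_\star\le\sup_{\bT\in\sT}\gamma(\bT)\le2/\nu_\star .
\]
\item[ii)] The number $\nu_\star$ is the largest $c$ for which there is a Hermitian
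matrix $\bZ\ge0$, $\bZ\ne0$, with $\mathscr D(\PP\bZ\PP^*)\ge c^2\mathscr D(\bZ)$.
\item[iii)] In the lossless case $\sup_\bT\gamma(\bT)=2/\nu_\star$. The infimum over
$\bT\in\sT$ and $0<t<1$ of the spectral radius of the Richardson matrix
$(1-t)\bI-t\bPi\bS$ is then $(1-\nu_\star^{-2})^{1/2}$.
\end{itemize}
\end{thm}
\begin{pf}
Let $\bM'=\diag(\bM_{\rm N}^{-1},\bM_{\rm D}^{-1})$. Since $\bM$ is real,
\begin{equation}\label{dual}
\|y\|_{\bM'}=\max_{z\ne0}\frac{|[y,z]|}{\|z\|_\bM}.
\end{equation}
With~\eqref{recip} this yields
$\|\PP\|_{\bM'}\le\|\bI-\PP\|_\bM=\|\PP\|_\bM\le c$. By~\eqref{interp} the same bound
holds for the metric
\[
\bM\#\bM'=\diag(\bM_{\rm D}\#\bM_{\rm N}^{-1},\,\bM_{\rm N}\#\bM_{\rm D}^{-1})
=\diag(\bT,\bT^{-1}).
\]
Thus $\nu(\bT)\le c$. Conversely, for any $\bT\in\sT$ the matrix
$\diag(\bT,\bT^{-1})$ solves~\eqref{lmi} with $c=\nu(\bT)$. Together with
Lemma~\ref{lem:cald} this proves i).

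If $\bZ$ and $c$ are as in ii), every $\bM$ satisfies
$c^2\tr(\bM\bZ)\le\tr(\bM\PP\bZ\PP^*)\le\|\PP\|_\bM^2\tr(\bM\bZ)$, so
$c\le\nu_\star$. On the other hand, by i) no matrix
$\nu_\star^2\bM-\PP^*\bM\PP$ is positive definite. These matrices form a convex
cone. Separating it from the open cone of positive definite matrices gives
$\bZ\ge0$, $\bZ\ne0$, such that $\tr(\bM(\PP\bZ\PP^*-\nu_\star^2\bZ))\ge0$ for all
$\bM$. This is the inequality in ii) with $c=\nu_\star$.

In the lossless case $\gamma=2/\nu$ and $\bPi\bS$ is $\bT$-unitary. Hence
$\gamma(\bT)$ is the least value of $|1+\lambda|$ over its eigenvalues $\lambda$.
Since $|1-t-t\lambda|^2=1-t(1-t)|1+\lambda|^2$ for $|\lambda|=1$, the spectral radius
is $(1-t(1-t)\gamma(\bT)^2)^{1/2}$. It is smallest at $t=1/2$, which gives iii).
\end{pf}

Bisection on $c$ and semidefinite programming thus produce matrices with $\nu(\bT)$
arbitrarily close to $\nu_\star$. The proof is unchanged if $\sT$ and $\mathscr D$
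are restricted to a finer block pattern. It also covers, for example, the best
diagonal transmission matrices.

\subsection{Influence of the extended skeleton}
\begin{prop}\label{prop:skel}
The value of $\nu_\star$ is the same for all $\Gamma$ with
$\Sigma\subset\Gamma\subset\Edge$.
\end{prop}
\begin{pf}
A prime refers to the choice $\Gamma=\Sigma$, and the index $I$ to the edges of
$\Gamma\setminus\Sigma$. These edges belong to a single subdomain, so an element of
$\cX$ has arbitrary $v_I$ and has $q_I=0$. Hence $(v,q)=\PP(g,r)$ does not depend on
$g_I$, and $q_I=r_I$. If $r_I=0$, then $(v_\Sigma,q_\Sigma)=\PP'(g_\Sigma,r_\Sigma)$.

Given $\bT$, let $\bT'$ be its Schur complement onto $\Sigma$. Then
$\|v_\Sigma\|_{\bT'}=\min_{v_I}\|v\|_\bT$ and
$\|q_\Sigma\|_{(\bT')^{-1}}=\|(q_\Sigma,0)\|_{\bT^{-1}}$, so $\nu'(\bT')\le\nu(\bT)$.
Conversely, given $\bT'$, take $\bT=\diag(\bT',\varepsilon\bI)$. If $z=(g,r)$ has
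unit norm, then $|r_I|\le\varepsilon^{1/2}$ and $v$ stays bounded as
$\varepsilon\to0$. Therefore
\[
\|\PP z\|_\bT^2\le\nu'(\bT')^2\|(g_\Sigma,r_\Sigma)\|_{\bT'}^2
+\varepsilon^{-1}|r_I|^2+O(\varepsilon^{1/2})\le\nu'(\bT')^2+O(\varepsilon^{1/2}),
\]
and we let $\varepsilon\to0$.
\end{pf}

\subsection{A spectral formula}
When the losses are confined to one subdomain, $\nu_\star$ can be read from the
matrices
\[
\bK_j:=\bA_\Omega^{-1}\bR_j^\top\bA_j\bR_j,\qquad \bK_1+\dots+\bK_J=\bI .
\]
A \emph{word} $\bW$ of length $|\bW|\ge0$ is a product of $|\bW|$ factors taken from
the list $\bK_j,\overline{\bK}_j$, $j<J$. The joint spectral radius of this list is
$\varrho:=\lim_{n\to\infty}\max_{|\bW|=n}\|\bW\|^{1/n}$, in any norm. Fix a real SPD
matrix $\bC$ on $\Vh(\Edge)$, and $\sigma\ge1$ such that
$\sigma^{-1}\|x\|_\bC\le\|\bA_\Omega x\|_{\bC^{-1}}\le\sigma\|x\|_\bC$ for all $x$.
Put $\bL_j:=\bB_j\bR_j$, and let $\bT_j^\circ:=(\bL_j\bC^{-1}\bL_j^\top)^{-1}$ be the
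Schur complement of $\bC$ onto $\Gamma_j$.

\begin{prop}\label{prop:jsr}
Assume that $\bA_1,\dots,\bA_{J-1}$ are real. Let $\Lambda,\theta\ge1$ be such that
$\|\bW\|_\bC\le\Lambda\theta^{|\bW|}$ for all words. Then there is $\bT\in\sT$ with
\[
\nu(\bT)\le C_J\theta,\qquad s^{-1}\bT^\circ\le\bT\le s\bT^\circ,\qquad
s:=2\sqrt J\,\Lambda\theta\sigma ,
\]
where $C_J$ depends only on $J$. Moreover
$\max(1,\varrho)\le\nu_\star\le C_J\max(1,\varrho)$.
\end{prop}
\begin{pf}
Let $\mu=2\sqrt J\,\theta$ and $\bN=\sum_\bW\mu^{-2|\bW|}\bW^*\bC\bW$, the sum being
over all formal words. The matrix $\bN$ is real, $\bC\le\bN\le2\Lambda^2\bC$, and
$\|\bK_j\|_\bN\le\mu$ for $j<J$. Hence $\|\bK_J\|_\bN\le J\mu$. Define the norm
$|f|_*^2:=\mu^{-2}(\|\bA_\Omega^{-1}f\|_\bN^2+\|\bA_\Omega^{-1}\overline f\|_\bN^2)$.
The formulas
\[
\|g\|_{\bM_{\rm D}}^2:=\sum_j\min_{\bL_jx=g_j}\|x\|_\bN^2,\qquad
\|r\|_{\bM_{\rm N}}^2:=\sum_j|\bL_j^\top r_j|_*^2
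\]
define two elements of $\sT$.

Take $z=(g,r)$ with $\|z\|_\bM=1$, and vectors $x_j$ with $\bL_jx_j=g_j$ and
$\|x_j\|_\bN\le1$. Formula~\eqref{formula} with $u_0=(\bR_jx_j)_j$ gives
$\PP z=(\bB u,q)$, where
\[
u_j=\bR_j(x_j+x_0),\qquad
x_0=\sum_j(\bA_\Omega^{-1}\bL_j^\top r_j-\bK_jx_j),\qquad \|x_0\|_\bN\le C_J\mu .
\]
Thus $\|\bB u\|_{\bM_{\rm D}}\le C_J\mu$. For $j<J$ we have
$\bL_j^\top q_j=\bR_j^\top\bA_j\bR_j(x_j+x_0)$ with $\bA_j$ real, so
$|\bL_j^\top q_j|_*\le\sqrt2\,\|x_j+x_0\|_\bN\le C_J\mu$. The same bound follows for
$j=J$ from $\sum_j\bL_j^\top(q_j-r_j)=0$. Hence $\|\PP\|_\bM\le C_J\theta$, and
Theorem~\ref{th:sdp} applies to $\bT=\bM_{\rm D}\#\bM_{\rm N}^{-1}$. The comparison
with $\bT^\circ$ follows by monotonicity of the mean from
\[
\bT^\circ\le\bM_{\rm D}\le2\Lambda^2\bT^\circ,\qquad
\frac{\mu^2}{4\Lambda^2\sigma^2}\bT^\circ\le\bM_{\rm N}^{-1}\le
\frac{\mu^2\sigma^2}{2}\bT^\circ .
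\]
Any $\theta>\max(1,\varrho)$ is admissible, which gives the upper bound on
$\nu_\star$.

For the lower bound, let $g$ have $j$-th component $\bL_jx$ and the others zero.
By~\eqref{formula}, $\bB\bR\bK_jx$ is the first component of $(\bI-\PP)(g,0)$. Hence
$\|\bB\bR\bK_jx\|_\bT\le\nu(\bT)\|\bB\bR x\|_\bT$ for all $\bT\in\sT$. On the
subspace $\ker(\bB\bR)$, the matrix $\bK_j$ is the coordinate projection
$\bR_j^\top\bR_j$. The same holds for $\overline{\bK}_j$. The list is therefore block
triangular, and $\varrho\le\nu(\bT)$.
\end{pf}

For a lossless problem with two subdomains, $\varrho$ is the ordinary spectral
radius of $\bK_1$.

\section{Lower bounds for the scattering problem}\label{sec:low}

\subsection{Model problem and Galerkin approximation}
From now on $\Omega\subset\RR^3$ is a bounded convex polyhedron, $\kappa\ge2$, and we
consider the problem of~\cite{CCP} with unit relative coefficients:
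\[
a(u,v):=\int_\Omega(\curl u\cdot\curl\overline v-\kappa^2u\cdot\overline v)
-\imath\kappa\int_{\partial\Omega}(u\times n)\cdot(\overline v\times n).
\]
The energy space $\cW$ has the norm
$\|u\|_\kappa^2:=\|\curl u\|^2+\kappa^2\|u\|^2+\kappa\|u\times n\|^2_{L^2(\partial\Omega)}$,
where $\|\cdot\|$ is the volume $L^2$ norm. Restricting the integrals to $\Omega_j$
and $\partial\Omega_j\cap\partial\Omega$ gives forms $a_j$. Their matrices for lowest
order N\'ed\'elec elements are the $\bA_j$, and $\bC$ is the Gram matrix of
$\|\cdot\|_\kappa$. The meshes are shape regular and quasi-uniform, and resolve the
partition. Their size $h$ tends to zero with $\kappa$ and the partition fixed.
Constants $c,C$, and those implied by $\lesssim$, are independent of $\kappa$ and
$h$.

We rely on two known results. The first is the stability estimate of~\cite{HMP}: if
$f\in L^2(\Omega)^3$ is divergence free, the solution to
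$a(u,v)=\int_\Omega f\cdot\overline v$ for all $v\in\cW$ satisfies
\begin{equation}\label{stab}
\|u\|_\kappa\le C\|f\| .
\end{equation}
(The boundary part of the norm is bounded by taking the imaginary part of
$a(u,u)$.) This extends to all $f\in L^2(\Omega)^3$, because for $f=\nabla\varphi$
with $\varphi\in H^1_0(\Omega)$ the solution is $-\kappa^{-2}f$. Comparing with the
coercive form $a+2\kappa^2(\cdot,\cdot)_{L^2}$ then gives
$\|u\|_\kappa\le C\kappa\|\ell\|_{\cW'}$ for a general right-hand side $\ell$.

The second is the Galerkin theory of~\cite[Section 7.3]{Mo}. For small $h$ the
discrete problems are uniformly stable, and their solutions converge in $\cW$.
Furthermore, a bounded sequence of edge element fields that are $L^2$-orthogonal to
the gradients of the nodal functions vanishing on $\partial\Omega$ has a subsequence
converging in $L^2$.

\begin{lem}\label{lem:weak}
Let $u_h$ be the Galerkin solution with right-hand side $\ell_h$. If
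$\ell_h\rightharpoonup0$ in $\cW'$, then $u_h\rightharpoonup0$ and
$\limsup\|u_h\|_\kappa\le\sqrt2\limsup\|\ell_h\|_{\cW'}$. Moreover one may take
$\sigma=C\kappa$ for all small $h$.
\end{lem}
\begin{pf}
The sequence is bounded and its weak limits solve the homogeneous problem, so
$u_h\rightharpoonup0$. Write $u_h=u_h^\perp+\nabla\varphi_h$, the discrete Helmholtz
decomposition with $\varphi_h=0$ on $\partial\Omega$. Any limit of $u_h^\perp$ is both
divergence free and in $\nabla H_0^1(\Omega)$, so $u_h^\perp\to0$ in $L^2$. The field
$v_h=u_h^\perp-\nabla\varphi_h$ has the same norm as $u_h$, and
\[
a(u_h,v_h)=\|\curl u_h\|^2+\kappa^2\|u_h\|^2
-\imath\kappa\|u_h\times n\|_{L^2(\partial\Omega)}^2+o(1).
\]
Hence $|\ell_h(v_h)|\ge\|u_h\|_\kappa^2/\sqrt2-o(1)$. For the last claim, note that
$|a(u,v)|\le\|u\|_\kappa\|v\|_\kappa$, and split a sequence of unit right-hand sides,
along a subsequence, into its weak limit and a weakly null part.
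\end{pf}

\subsection{A power inequality}
Let $E$ be a smooth solution to $\curl\curl E=\kappa^2E$ on $\RR^3$. It solves our
problem for the boundary source $G_E=\curl E\times n-\imath\kappa\,n\times(E\times n)$.
Its incident power $\kappa^{-1}\|G_E\|^2_{L^2(\partial\Omega)}$ is at most
\[
\cI(E):=\kappa^{-1}\int_{\partial\Omega}(|\curl E|+\kappa|E|)^2 .
\]
Let $E_h$ be the Galerkin solution, identified with its coefficient vector, and let
$f=(f_j)$ collect the local right-hand sides. Then $\bA\bR E_h-f=\bB^\top q$ for some
$q\in\ker\bQ^\top$. We set $x(E):=(\bB\bR E_h,q)\in\cX$ and denote by $x_j(E)$ the
part of this pair belonging to $\Omega_j$. If $\Omega_j$ has no face on
$\partial\Omega$, then $f_j=0$, and for two such fields
\begin{equation}\label{pair}
|a_j(E_h,E_h')|=|(\bL_jE_h')^*q_j|\le\|x_j(E)\|_{\bT_j}\|x_j(E')\|_{\bT_j}.
\end{equation}
The left-hand side does not depend on $\bT$. The next lemma bounds the right-hand
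side.

\begin{lem}\label{lem:power}
For all $\bT\in\sT$ we have $\sum_j\|x_j(E)\|_{\bT_j}^2\le\nu(\bT)\,\cI(E)$.
\end{lem}
\begin{pf}
Put $x=x(E)$. Let $z$ be arbitrary and $y=\PP z=(\bB u,q')$, with
$\bA u=\bB^\top q'$. Since $y-z\in\cX$ and $\bA$ is symmetric,
\[
[x,z]=[x,y]=(\bA\bR E_h-f)^\top u-(\bR E_h)^\top\bA u=-f^\top u .
\]
Here $\cP(u)=\kappa\sum_j\|u_j\times n\|^2_{L^2(\partial\Omega_j\cap\partial\Omega)}$,
so $|[x,z]|^2\le\cI(E)\cP(y)$. The space $\cX$ is stable under conjugation, whence
$[y-z,\overline y-\overline z]=0$ and
\[
-2\imath\cP(y)=[y,\overline y]=[z,\overline y]+[y-z,\overline z].
\]
Both $y$ and $y-z$ have norm at most $\nu(\bT)\|z\|_\bT$. By~\eqref{dual} with
$\bM=\bM'=\diag(\bT,\bT^{-1})$ we get $\cP(y)\le\nu(\bT)\|z\|_\bT^2$. Using
\eqref{dual} once more gives $\|x\|_\bT^2\le\nu(\bT)\cI(E)$.
\end{pf}

\subsection{Influence of the number of subdomains}
\begin{thm}\label{th:J}
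Fix finitely many convex reference polyhedra. Let $\mathcal J$ index the subdomains
that are similar to one of them, have diameter $H_j\ge1/\kappa$, and have no face on
$\partial\Omega$. With $c>0$ depending only on the reference polyhedra,
\[
\liminf_{h\to0}\nu_\star\ge\frac{c}{|\partial\Omega|}\sum_{j\in\mathcal J}H_j^2 .
\]
In particular $\liminf_h\nu_\star\ge cJ^{1/3}$ for a cube cut into $J$ equal cubes of
side at least $1/\kappa$.
\end{thm}
\begin{pf}
For unit vectors $d\perp e$, the plane wave $E_{d,e}=e\exp(\imath\kappa d\cdot x)$ has
$\cI=4\kappa|\partial\Omega|$. Let $X_j(d)$ be the sum of
$\|x_j(E_{d,e})\|_{\bT_j}^2$ over an orthonormal basis of $d^\perp$. It bounds
$\|x_j(E_{d,e})\|_{\bT_j}^2$ for every unit $e\perp d$. By Lemma~\ref{lem:power},
$\sum_jX_j(d)\le8\kappa|\partial\Omega|\nu(\bT)$.

For $j\in\mathcal J$ let $n_j$ be the inner normal to a face of $\Omega_j$. Put
$t=d\cdot n_j$ and $d'=d-2tn_j$, and choose $e$ orthogonal to $d$ and $n_j$. Then
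\[
a_j(E_{d,e},E_{d',e})=-2\kappa^2t^2\int_{\Omega_j}e^{2\imath\kappa t\,n_j\cdot x}\,dx .
\]
By~\eqref{pair}, the discrete counterpart of this number has modulus at most
$(X_j(d)+X_j(d'))/2$. We average over $d$ in the unit sphere. The map $d\mapsto d'$
preserves the measure, and $t$ is uniformly distributed in $[-1,1]$. Summing over $j$
and using Fatou's lemma as $h\to0$, we obtain
\[
\sum_{j\in\mathcal J}2\kappa H_j^2\,\Phi_j(\kappa H_j)\le
8\kappa|\partial\Omega|\liminf_{h\to0}\nu_\star,\qquad
\Phi_j(\lambda):=\lambda\int_0^1t^2\Big|\int_0^l\alpha(s)e^{2\imath\lambda ts}ds\Big|\,dt .
\]
Here $\alpha(s)$ is the area of the section of $H_j^{-1}\Omega_j$ at distance $s$ from
the chosen face, and $l$ is the corresponding height. The function $\alpha$ is
continuous and piecewise quadratic on $[0,l]$, with $\alpha(0)>0$. Integration by
parts gives
\[
\Phi_j(\lambda)=\frac12\int_0^1t\,|\alpha(0)-\alpha(l)e^{2\imath\lambda tl}|\,dt
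+O(\lambda^{-1})\ge\frac{\alpha(0)}4-O(\lambda^{-1}).
\]
Being continuous and positive, $\Phi_j$ is bounded below on $[1,\infty)$. Only
finitely many such functions occur. For the cube, $|\mathcal J|=(J^{1/3}-2)^3$ when
$J\ge27$, and the remaining case follows from $\nu_\star\ge1$.
\end{pf}

\subsection{Influence of the frequency}
Two transmission matrices are proposed in~\cite[Section 4]{CCP}. The Despr\'es matrix
is the Gram matrix of $\kappa\int|v\times n|^2$ on the interfaces. The Schur
complement matrix, which we take with its auxiliary problem posed in the whole
subdomain, is defined by letting $\|v\|_{\bT_j}$ be the least energy norm in
$\Omega_j$ of a discrete extension of $v$.

Fix a polyhedral partition with $\overline\Omega_1\subset\Omega$. Choose coordinates
and $r_0>0$ such that, near the square $[-r_0,r_0]^2\times\{0\}$, the subdomain
$\Omega_1$ occupies $\{x_3<0\}$ and a single neighbor occupies $\{x_3>0\}$. For
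$0<\delta\le\kappa^{-1/2}$, let $Z$ be the union of those ridges
\[
\{|x_1-i\pi/\kappa|<\pi/(4\kappa),\ |x_2|<r_0,\ 0<x_3<\delta\},\qquad i\in\mathbb Z,
\]
that lie above the square. The \emph{ridged partition} is obtained by transferring
$Z$ from the neighbor to $\Omega_1$.

\begin{thm}\label{th:low}
There is $c>0$ such that the following holds for all large $\kappa$.
\begin{itemize}
\item[i)] On the fixed partition, the Despr\'es and Schur complement matrices satisfy
$\liminf_{h\to0}\nu(\bT)\ge c\kappa^{1/2}$.
\item[ii)] On the ridged partition, $\liminf_{h\to0}\nu_\star\ge c\kappa^{3/2}\delta$
for $0<\delta\le\kappa^{-1/2}$.
\end{itemize}
\end{thm}
\begin{pf}
Let $\varphi\ge0$ be smooth, with integral $1$ and support in $[-s_0,s_0]$, where
$s_0\le1$. Consider the beam $E=e^{\imath\kappa x_1}U(x_1,\kappa^{1/2}x_3)\,e_2$, with
\[
U(x_1,y)=\int\varphi(s)\exp\big(\imath sy+\imath(\sqrt{\kappa^2-\kappa s^2}-\kappa)x_1\big)\,ds .
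\]
It is a superposition of plane wave solutions. For small $s_0$ we have
$|U-1|\le1/10$ when $|x_1|\le r_0$ and $|y|\le1$. One integration by parts gives
$|U|+|\nabla U|\lesssim(1+|y|)^{-1}$ for bounded $x_1$. No face of $\Omega$ lies in the
plane $x_3=0$, so
\[
\cI(E)=\cI(\overline E)\lesssim\kappa\int_{\partial\Omega}(1+\kappa x_3^2)^{-1}
\lesssim\kappa^{1/2}.
\]

To prove i), let $\zeta\ge0$ be a smooth bump function supported in the square, and
set $\ell(v)=\int_{x_3=0}\zeta e^{-\imath\kappa x_1}v_2$. We claim that
$|\ell(v)|^2\lesssim\kappa^{-1}\|v\|_{\bT_1}^2$ for both matrices. For the first this
is the Cauchy--Schwarz inequality. For the second, Green's formula gives
$\ell(v)=\pm\int_{\Omega_1}(\curl v\cdot V-v\cdot\curl V)$ for every extension of $v$.
Here $V=\zeta e^{-\imath\kappa x_1}\zeta_0(\kappa x_3)e_1$, with a bump function
$\zeta_0$ equal to $1$ at $0$, and $\|V\|+\kappa^{-1}\|\curl V\|\lesssim\kappa^{-1/2}$.
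As $\ell(E_h)\to\ell(E)$ and $|\ell(E)|\gtrsim1$, Lemma~\ref{lem:power} gives
$\kappa\lesssim\kappa^{1/2}\nu(\bT)$ for small $h$.

To prove ii), we apply~\eqref{pair} to $E$ and $\overline E$. The integrand of
$a_1(E,\overline E)$ is
\[
\curl E\cdot\curl E-\kappa^2E\cdot E=-2\kappa^2U^2e^{2\imath\kappa x_1}
+O\big(\kappa(1+\kappa x_3^2)^{-1}\big).
\]
Its integral over the original $\Omega_1$ is $O(\kappa^{1/2})$, by an integration by
parts in $x_1$. On each ridge the mean of $\cos2\kappa x_1$ is $2/\pi$, while
$|U^2-1|\le0.21$. The integral over $Z$ thus has modulus at least
$c\kappa^2|Z|\ge c'\kappa^2\delta$. Lemma~\ref{lem:power} now gives
$c'\kappa^2\delta-C\kappa^{1/2}\le C\kappa^{1/2}\liminf_h\nu_\star$. Since
$\nu_\star\ge1$, the claim follows.
\end{pf}

For $\delta=\kappa^{-1/2}$ the bound in ii) is sharp. Indeed, for the Schur
complement matrix, take for $u_0$ in~\eqref{formula} the extension of least energy.
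The broken energy norm of $u$ is then at most $(1+\sqrt2\,\sigma)\|z\|_\bT$, and it
bounds both $\|\bB u\|_\bT$ and $\|q\|_{\bT^{-1}}$. This recovers the estimate
$\limsup_h\nu(\bT)\le C\kappa$ on every partition, as in~\cite{CP,Cl23}. In the worst
case over all partitions, the Schur complement matrix is therefore optimal up to a
constant.

\section{The optimal rate on polyhedral partitions}\label{sec:up}

We now fix a polyhedral partition such that $\overline\Omega_j\subset\Omega$ for all
$j<J$. These subdomains may meet along any pattern of faces, edges and vertices, and
the constants depend on the partition. Our aim is to bound the words of
Proposition~\ref{prop:jsr}. That proposition produces a Hilbert norm on multi-traces
by itself, so we are free to work with a convenient norm defined face by face. We
write $L:=\log\kappa$.

\subsection{A trace norm adapted to glancing waves}
Let $k^2:=\kappa^2+\imath\kappa$ with $\Imm k>0$. For a frequency $\xi$ tangent to a
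plane $P$, set
\[
\beta:=(k^2-|\xi|^2)^{1/2}\ \ (\Imm\beta>0),\qquad b:=|\beta|,\qquad
\jb\xi:=(\kappa^2+|\xi|^2)^{1/2},\qquad w:=b/\jb\xi .
\]
From $\Imm\beta^2=\kappa$ one checks that
\begin{equation}\label{w}
b\ge\kappa^{1/2},\qquad \kappa^{-1/2}\lesssim w\lesssim1,\qquad w\Imm\beta\gtrsim1,\qquad
w\simeq1\ \text{ unless }\ \kappa/2\le|\xi|\le2\kappa .
\end{equation}
If $\Imm z^2=\kappa$ and $|z|\le3\kappa$, then $|\Imm z|\ge1/6$, and therefore
\begin{equation}\label{int}
\int_{-4\kappa}^{4\kappa}\frac{dt}{|t^2-z^2|^{1/2}}\le
\int_{-4\kappa}^{4\kappa}\frac{|z|+|t|}{|t^2-z^2|}\,dt\le
\int_{-4\kappa}^{4\kappa}\Big(\frac1{|t-z|}+\frac1{|t+z|}\Big)dt\lesssim L .
\end{equation}

We consider pairs $\tau=(m,\rho)\in L^2(P;\CC^3\times\CC)$, made of a tangential
magnetic current and a charge. Let $\pi_\xi$ be the orthogonal projection of $\CC^4$
onto the orthogonal complement of $(\xi,\kappa)$. With $\hat\tau$ the Fourier
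transform on $P$, define
\[
|\hat\tau|_\xi^2:=w|\hat\tau|^2+w^{-1}|\pi_\xi\hat\tau|^2,\qquad
\|\tau\|_P^2:=\int|\hat\tau(\xi)|_\xi^2\,d\xi .
\]
The direction $(\xi,\kappa)$ receives the small weight because such a pair radiates
almost nothing. This norm is invariant under translations, and for fixed $\kappa$ it
is equivalent to the $L^2$ norm.

We shall work on lines $\xi=\xi_0e+se_1$, where $(e,e_1)$ is an orthonormal basis of
tangent vectors. On such a line $b^2=|s^2-\lambda^2|$, with $\lambda^2:=k^2-\xi_0^2$,
and we write $w(s)$ for the weight.

\begin{lem}\label{lem:cut}
Uniformly in $\xi_0$, the integral operator with kernel
\begin{equation}\label{k2}
\frac{(w(s)w(t))^{-1/2}}{\kappa+|s|+|t|}
\end{equation}
has norm $O(L)$ on $L^2(\RR)$. Multiplication by the indicator of a triangle has norm
$O(L^3)$ for $\|\cdot\|_P$.
\end{lem}
\begin{pf}
We have $w^{-1}\lesssim1+\omega$, where $\omega=\kappa/b$ for $|\xi|\le2\kappa$ and
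$\omega=0$ otherwise. By~\eqref{int}, $\int\omega\,ds\lesssim\kappa L$. The kernel
$1/(|s|+|t|)$ is bounded on $L^2$ by Hilbert's inequality. The other terms, namely
$\omega(s)^{1/2}/(\kappa+|t|)$, its transpose, and $(\omega(s)\omega(t))^{1/2}/\kappa$,
have Hilbert--Schmidt norm $O(L)$.

For the second claim it suffices to obtain the bound $O(L)$ for a half-plane whose
edge passes through the origin with direction $e$. This amounts to bounding the
Hilbert transform $\mathcal H$ in the variable $s$. Its norm on $L^2(w\,ds)$ and on
$L^2(w^{-1}ds)$ is at most a constant times the supremum, over all intervals $I$, of
$|I|^{-2}\int_Iw\int_Iw^{-1}$, see~\cite{Pet}. This quantity is $O(L)$. For
$|I|\ge\kappa$ this follows from $w\lesssim1$ and the bound on $\omega$. For
$|I|\le\kappa$, either $w\simeq1$ on $I$, or $|\xi_0|\le2\kappa$,
$I\subset[-4\kappa,4\kappa]$ and $w\simeq b/\kappa$ on $I$. In the latter case we
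use~\eqref{int} and
\[
\frac{\sup_Ib}{b(s)}\le\Big(1+\frac{|I|}{|s-\lambda|}\Big)^{1/2}
\Big(1+\frac{|I|}{|s+\lambda|}\Big)^{1/2}
\le1+\frac{|I|}{|s-\lambda|}+\frac{|I|}{|s+\lambda|}.
\]
It remains to bound the commutator $w^{-1/2}(\pi\mathcal H-\mathcal H\pi)w^{-1/2}$ on
$L^2(\RR)$. Since $\|\pi_\xi-\pi_\eta\|\lesssim|\xi-\eta|/(\jb\xi+\jb\eta)$, its kernel
is dominated by~\eqref{k2}.
\end{pf}

\subsection{Fields radiated by a face}
Let $G(x):=e^{\imath k|x|}/(4\pi|x|)$. At signed distance $x_n$ from $P$, its partial
Fourier transform is $\imath e^{\imath\beta|x_n|}/(2\beta)$. Regarding $m$ and $\rho$
as measures carried by $P$, we set
\begin{equation}\label{EY}
E:=\curl(G*m),\qquad Y:=k^2G*m+\imath\kappa\nabla(G*\rho).
\end{equation}

\begin{lem}\label{lem:rad}
We have $\|E\|+\kappa^{-2}\|Y\|\lesssim\|\tau\|_P$. Let $P'$ be a plane with unit
normal $n'$. The one-sided traces $\tau'$ of
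$(n'\times E,\imath\kappa^{-1}n'\cdot Y)$ on $P'$ satisfy
$\|\tau'\|_{P'}\lesssim L\|\tau\|_P$, with a constant depending only on the angle
between the planes.
\end{lem}
\begin{pf}
Let $n$ be the normal to $P$. Write $\hat\tau=\alpha\,(\xi,\kappa)+\pi_\xi\hat\tau$
with $\alpha\in\CC$. Then
\begin{equation}\label{dec}
b|\alpha|+|\pi_\xi\hat\tau|\le2w^{1/2}|\hat\tau|_\xi ,
\end{equation}
and so $|(\xi\pm\beta n)\times\hat m|\lesssim\jb\xi w^{1/2}|\hat\tau|_\xi$. The partial
Fourier transforms of $E$ and $Y$ are thus bounded by
$Ce^{-\Imm\beta|x_n|}|\hat\tau|_\xi$ times $w^{-1/2}$ and $\kappa w^{-3/2}$
respectively. Integrating in $x_n$ and using~\eqref{w} gives the first claim.

Take the origin in $P$, and in $P\cap P'$ if the planes meet. For $\Xi\in\RR^3$, let
$\xi$ and $\eta$ be its projections on the directions of $P$ and $P'$. Put
$\xi_n=\Xi\cdot n$ and $\eta_n=\Xi\cdot n'$, and let $b',w'$ be the weights at $\eta$.
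The three-dimensional Fourier transform of $(n'\times E,\imath\kappa^{-1}n'\cdot Y)$ is
$\imath\Theta/D$, where
\[
D=|\Xi|^2-k^2=\xi_n^2-\beta^2,\qquad
\Theta=(n'\cdot\hat m)\,\Xi^\sharp-\eta_n\hat\tau,\qquad \Xi^\sharp=(\Xi,\kappa+\imath).
\]
If the planes are parallel, then $n'\cdot\hat m=0$. In that case $\hat\tau'$ is
$\hat\tau$ times a scalar of modulus at most $1/2$, and we are done.

Otherwise let $e$ be the direction of $P\cap P'$, and write $\xi=\xi_0e+se_1$ and
$\eta=\xi_0e+te_1'$. Then $(\xi_0,s,t)$ are linear coordinates for $\Xi$. For fixed
$\xi_0$, the trace $\hat\tau'(\eta)$ is a constant times $\int\Theta/D\,ds$. We bound
$|\Theta|_\eta/|D|$ by $|\hat\tau|_\xi$ times a kernel in $(s,t)$ of norm $O(L)$. This
absolute bound also shows that the traces on planes parallel to $P'$ converge to
$\tau'$.

For $|\Xi|\ge2\kappa$ we have $|\Theta|/|D|\lesssim|\hat\tau|/|\Xi|$, which leads to the
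kernel~\eqref{k2}. Let now $|\Xi|\le2\kappa$. The linear map $\hat\tau\mapsto\Theta$ on
$\CC^4$ vanishes at $\Xi^\sharp$. We may therefore replace $\hat\tau$ by
$\tilde\tau=\hat\tau-\alpha\Xi^\sharp$, and~\eqref{dec} gives
$|\tilde\tau|\lesssim(1+|\xi_n|/b)w^{1/2}|\hat\tau|_\xi$. Moreover $\Theta$ is a
multiple of $(\eta,\kappa)$, with coefficient at most $|\tilde\tau|$, plus a term of
size $O((1+|\eta_n|)|\tilde\tau|)$. Hence
$|\Theta|_\eta\lesssim(b'+|\eta_n|)(w')^{-1/2}|\tilde\tau|$. Here $w/w'\simeq b/b'$,
$|\xi_n|\le b+|D|^{1/2}$ and $|\eta_n|\le b'+|D|^{1/2}$. The kernel is thus at most a
constant times
\[
\frac{(b+|D|^{1/2})(b'+|D|^{1/2})}{|D|\sqrt{bb'}}
=\frac{\sqrt{bb'}}{|D|}+\sqrt{\frac{b}{b'|D|}}+\sqrt{\frac{b'}{b|D|}}+\frac1{\sqrt{bb'}} .
\]
All integrals below are restricted to $|\Xi|\le2\kappa$. At fixed $s$, the variable
$\xi_n$ is an affine function of $t$, so~\eqref{int} with $z=\beta$ gives
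$\int b|D|^{-1}dt\lesssim L$. Symmetrically $\int b'|D|^{-1}ds\lesssim L$. By the
Cauchy--Schwarz inequality the first term has norm $O(L)$. The last term has
Hilbert--Schmidt norm $O(L)$, by~\eqref{int} with $z=\lambda$. For the second term,
note that $b\le|\lambda|+|t|+|\eta_n|$ and $b'\le|\lambda|+|t|$. Two applications
of~\eqref{int} give
\[
\iint\frac{b}{b'|D|}\,ds\,dt\lesssim L\int\frac{|\lambda|+|t|}{(b')^2}\,dt\lesssim L^2 .
\]
The third term is symmetric to the second.
\end{pf}

For a field $u$ and a plane with normal $n$, we denote by
$\tau u:=(n\times u,\imath\kappa^{-1}n\cdot\curl u)$ its trace. It satisfies
$\dv m=\imath\kappa\rho$. Conjugating $u$ changes $(m,\rho)$ into
$(\overline m,-\overline\rho)$, which preserves $\|\cdot\|_P$.

\begin{lem}\label{lem:trace}
For $V\in H^2(\RR^3)^3$ we have
$\kappa\|\tau V\|_P\lesssim\|(\Delta+k^2)V\|+\kappa^{1/4}\|\dv V\|_{L^2(P)}$.
\end{lem}
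\begin{pf}
All quantities are partial Fourier transforms on $P$. From
$\kappa\hat\rho=\xi\cdot\hat m$ we get $\kappa|\hat\tau|\le\jb\xi|\hat V|$. We also have
$\kappa|\pi_\xi\hat\tau|\lesssim|\xi\cdot\hat V|+b|\hat V|$. This is clear when
$w\simeq1$. When $|\xi|\simeq\kappa$, it follows by subtracting
$|\xi|^{-2}(\xi\cdot\hat m)(\xi,\kappa)$ from $\hat\tau$, because the component of
$\hat m$ orthogonal to $\xi$ has modulus $|\xi\cdot\hat V|/|\xi|$. As
$\imath\xi\cdot\hat V=\widehat{\dv V}-n\cdot\partial_n\hat V$, we obtain
\[
\kappa|\hat\tau|_\xi\lesssim w^{-1/2}\big(b|\hat V|+|\partial_n\hat V|+|\widehat{\dv V}|\big).
\]
Finally $V=G*S$ with $S=-(\Delta+k^2)V$. The Cauchy--Schwarz inequality in $x_n$ gives
$b|\hat V|+|\partial_n\hat V|\lesssim(\Imm\beta)^{-1/2}\|\hat S(\xi,\cdot)\|_{L^2(\RR)}$,
and we conclude with~\eqref{w}.
\end{pf}

\subsection{Growth of the words}
For $j<J$ define $K_j:\cW\to\cW$ by $a(K_ju,v)=a_j(u,v)$ for all $v\in\cW$. The matrix
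$\bK_j$ is its Galerkin approximation. Fix once and for all a tetrahedral mesh
resolving the partition, and let $F$ run over its faces lying on
$\bigcup_{j<J}\partial\Omega_j$. For $u\in\cW$, the trace $\tau_Fu$ is a distribution
in the interior of $F$, and it is the limit of the traces on parallel planes. When
all these traces are in $L^2(F)$, we extend each by zero to its plane $P_F$ and set
\[
|u|_\Sigma:=\sum_F\|\tau_Fu\|_{P_F},\qquad \tn u:=\|u\|_\kappa+\kappa^2|u|_\Sigma .
\]
Otherwise $\tn u:=\infty$. Note that $\tn{\overline u}=\tn u$. We also fix
$\psi,\psi_1\in C_c^\infty(\Omega)$, with $\psi_1=1$ near
$\bigcup_{j<J}\overline\Omega_j$ and $\psi=1$ near the support of $\psi_1$.

\begin{lem}\label{lem:K}
For $j<J$ we have $\tn{K_ju}\lesssim L^4\tn u$.
\end{lem}
\begin{pf}
Let $\chi$ be the indicator of $\Omega_j$ and assume $\tn u<\infty$. Let $(m,\rho)$ be
the sum of the measures $\tau_Fu$ over $F\subset\partial\Omega_j$, taken with the outer
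normal. Then
\[
\curl(\chi u)=\chi\curl u-m,\qquad \dv(\chi\curl u)=\imath\kappa\rho
\]
in $\RR^3$. Indeed these identities hold away from the edges of the triangles, and an
element of $H^{-1}(\RR^3)$ supported on finitely many segments vanishes. In particular
$\dv m=\imath\kappa\rho$. The fields~\eqref{EY} therefore satisfy $\curl E=m+Y$ and
$\curl Y=k^2E$.

The field $U^0=\chi u+\psi E$ belongs to $\cW$, with
$\curl U^0=\chi\curl u+\psi Y+\nabla\psi\times E$. Integration by parts gives
\[
a(U^0,v)=a_j(u,v)+\int_\Omega f\cdot\overline v,\qquad
f=\imath\kappa\psi E+\nabla\psi\times Y+\curl(\nabla\psi\times E).
\]
Near the support of $\nabla\psi$ we have $Y=\curl E$ and $(\Delta+k^2)E=0$.
Caccioppoli's inequality and Lemma~\ref{lem:rad} thus yield
$\|f\|\lesssim\kappa\|E\|\lesssim\kappa|u|_\Sigma$. By~\eqref{stab}, the field
$U^1=U^0-K_ju$ satisfies $\|U^1\|_\kappa\lesssim\kappa|u|_\Sigma$. Using
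Lemma~\ref{lem:rad} again,
\[
\|K_ju\|_\kappa\le\|u\|_\kappa+C\kappa^2|u|_\Sigma .
\]

We turn to the traces. On one side of a triangle $F'$ the function $\chi$ is constant.
So $\tau_{F'}U^0$ is $0$ or $\tau_{F'}u$, plus the restriction to $F'$ of the traces
considered in Lemma~\ref{lem:rad}. Lemmas~\ref{lem:cut} and~\ref{lem:rad} give
$|U^0|_\Sigma\lesssim L^4|u|_\Sigma$.

Where $\psi=1$, the source $f=\imath\kappa E$ is divergence free. There $\dv U^1=0$ and
$-(\Delta+\kappa^2)U^1=f$, and on the support of $\psi_1$ the $L^2$ norm of
$\nabla U^1$ is $O(\|U^1\|_\kappa)$. Hence $V=\psi_1U^1$ satisfies
\[
\|(\Delta+k^2)V\|+\kappa\|\dv V\|+\|\nabla\dv V\|\lesssim\kappa|u|_\Sigma .
\]
The multiplicative trace inequality gives
$\|\dv V\|_{L^2(P_{F'})}\lesssim\kappa^{1/2}|u|_\Sigma$. By Lemmas~\ref{lem:trace}
and~\ref{lem:cut}, $|U^1|_\Sigma\lesssim L^3|u|_\Sigma$. Altogether
$|K_ju|_\Sigma\lesssim L^4|u|_\Sigma$, which completes the proof.
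\end{pf}

\begin{thm}\label{th:up}
Consider the homogeneous problem of Section~\ref{sec:low}, and a fixed polyhedral
partition with $\overline\Omega_j\subset\Omega$ for $j<J$. There is $C$ with the
following property. For every $\kappa\ge2$ and all sufficiently small $h$, there is
$\bT\in\sT$ such that
\[
\nu(\bT)\le C\log^4\kappa,\qquad \kappa^{-C}\bT^\circ\le\bT\le\kappa^C\bT^\circ .
\]
\end{thm}
\begin{pf}
We first split $K_j=K_j^0+K_j^1$ in such a way that
\begin{equation}\label{split}
\|K_j^0u\|_\kappa\le C\|u\|_\kappa,\qquad \tn{K_j^1u}\le\kappa^C\|u\|_\kappa .
\end{equation}
Let $S=\curl(\chi\curl u)-\kappa^2\chi u$, with $\chi$ the indicator of $\Omega_j$. Let
$S_0$ be the part of $S$ with frequencies $|\Xi|\le2\kappa$. Define $z$ on $\RR^3$ by
$\hat z=0$ for $|\Xi|\le2\kappa$, and otherwise by
\[
\hat z=(|\Xi|^2-\kappa^2)^{-1}\hat S_\perp-\kappa^{-2}\hat S_\parallel ,
\]
where the components are transverse and parallel to $\Xi$. Plancherel's theorem gives
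$\|\curl z\|+\kappa\|z\|\lesssim\|u\|_\kappa$, and we set $K_j^0u=\psi z$. The remainder
$U=K_ju-\psi z$ satisfies $\|U\|_\kappa\lesssim\kappa\|u\|_\kappa$. Where $\psi=1$ it
solves $\curl\curl U-\kappa^2U=S_0$, that is
$-\Delta U=\kappa^2U+S_0+\kappa^{-2}\nabla\dv S_0$. Since $S_0$ is band-limited,
interior regularity bounds the $H^2$ norm of $\psi_1U$ by $\kappa^C\|u\|_\kappa$. The
trace theorem and~\eqref{w} then give~\eqref{split}.

The same estimates, and Lemma~\ref{lem:K}, hold for the conjugate operators
$u\mapsto\overline{K_j\overline u}$. For a word $W=X_n\cdots X_1$ in these operators we
write
\[
W=X_n^0\cdots X_1^0+\sum_{i=1}^nX_n\cdots X_{i+1}\,X_i^1\,X_{i-1}^0\cdots X_1^0 .
\]
By~\eqref{split} and Lemma~\ref{lem:K}, the norm of $W$ on $\cW$ is at most
$\Lambda_0\theta_0^n$, where $\Lambda_0=\kappa^C$ and $\theta_0=CL^4\ge2$.

Let $\bW$ be the corresponding discrete word, and let $u_h$ be discrete fields of unit
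norm. Along a subsequence $u_h\rightharpoonup u$. Write $u_h=u_h'+u_h''$, where $u_h'$
is the orthogonal projection of $u$ onto the discrete space. Then $u_h'\to u$,
$u_h''\rightharpoonup0$ and $\limsup\|u_h''\|_\kappa\le1$. Galerkin convergence gives
$\bW u_h'\to Wu$. Lemma~\ref{lem:weak}, applied $n$ times, gives
$\limsup\|\bW u_h''\|_\kappa\le2^{n/2}$. Hence
$\limsup_h\|\bW\|_\bC\le2\Lambda_0\theta_0^n$.

Put $\Lambda=3\Lambda_0$ and choose $n_0$ with $2^{n_0}\ge\Lambda$. For small $h$, the
finitely many words of length at most $n_0$ satisfy
$\|\bW\|_\bC\le\Lambda\theta_0^{|\bW|}$. Cutting an arbitrary word into blocks of length
$n_0$, we get $\|\bW\|_\bC\le\Lambda(2\theta_0)^{|\bW|}$ for all words. The matrices
$\bA_j$, $j<J$, are real, and $\sigma=C\kappa$ by Lemma~\ref{lem:weak}.
Proposition~\ref{prop:jsr} with $\theta=2\theta_0$ concludes the proof.
\end{pf}

By~\eqref{count}, these matrices halve the error in $O(\log^4\kappa)$ sweeps. The
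comparison with $\bT^\circ$ shows that this is not an effect of a degenerate norm: in
the natural trace norm $\|\cdot\|_{\bT^\circ}$, a reduction of the error by a factor
$\varepsilon<1$ takes $O(\log^4\kappa\,\log(\kappa/\varepsilon))$ sweeps. On the same
partition, by Theorem~\ref{th:low}, the two matrices of~\cite{CCP} have
$n(\bT)\ge c\kappa^{1/2}$.

Theorem~\ref{th:up} does not quantify how small $h$ must be in terms of $\kappa$, and it
does not cover interfaces that reach $\partial\Omega$. We do not know whether its
logarithmic factor is necessary.

\begin{thebibliography}{99}\small
\bibitem{Cl23} X. Claeys. Non-local optimized Schwarz method with physical boundaries. arXiv:2301.02921, 2023.
\bibitem{Cl26} X. Claeys. Coarse space preconditioning for Generalized Optimized Schwarz Methods. Part I: continuous case. arXiv:2608.08505, 2026.
\bibitem{CCP} X. Claeys, F. Collino, E. Parolin. Nonlocal Optimized Schwarz Methods for time-harmonic electromagnetics. arXiv:2108.11352, 2021.
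\bibitem{CP} X. Claeys, E. Parolin. Robust treatment of cross-points in optimized Schwarz methods. \emph{Numer. Math.} 151, 2022.
\bibitem{CGJ} F. Collino, S. Ghanemi, P. Joly. Domain decomposition method for harmonic wave propagation: a general presentation. \emph{Comput. Methods Appl. Mech. Engrg.} 184, 2000.
\bibitem{De} B. Despr\'es. \emph{M\'ethodes de d\'ecomposition de domaine pour les probl\`emes de propagation d'ondes en r\'egime harmonique}. PhD thesis, Universit\'e Paris IX, 1991.
\bibitem{DGG} V. Dolean, M. J. Gander, L. Gerardo-Giorda. Optimized Schwarz methods for Maxwell's equations. \emph{SIAM J. Sci. Comput.} 31, 2009.
\bibitem{EB} M. El Bouajaji, B. Thierry, X. Antoine, C. Geuzaine. A quasi-optimal domain decomposition algorithm for the time-harmonic Maxwell's equations. \emph{J. Comput. Phys.} 294, 2015.
\bibitem{Ga} J. Galkowski. The $L^2$ behavior of eigenfunctions near the glancing set. \emph{Comm. Partial Differential Equations} 41, 2016.
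\bibitem{GGGLS} J. Galkowski, S. Gong, I. G. Graham, D. Lafontaine, E. A. Spence. Convergence of overlapping domain decomposition methods with PML transmission conditions applied to nontrapping Helmholtz problems. arXiv:2404.02156, 2024.
\bibitem{GK} M. J. Gander, F. Kwok. Optimal interface conditions for an arbitrary decomposition into subdomains. In \emph{Domain Decomposition Methods in Science and Engineering XIX}, Springer, 2011.
\bibitem{GMN} M. J. Gander, F. Magoul\`es, F. Nataf. Optimized Schwarz methods without overlap for the Helmholtz equation. \emph{SIAM J. Sci. Comput.} 24, 2002.
\bibitem{GZ} M. J. Gander, H. Zhang. Schwarz methods by domain truncation. \emph{Acta Numer.} 31, 2022.
\bibitem{GB} P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control} 62, 2017.
\bibitem{HT} X. Han, M. Tacy. Sharp norm estimates of layer potentials and operators at high frequency (with an appendix by J. Galkowski). \emph{J. Funct. Anal.} 269, 2015.
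\bibitem{HMP} R. Hiptmair, A. Moiola, I. Perugia. Stability results for the time-harmonic Maxwell equations with impedance boundary conditions. \emph{Math. Models Methods Appl. Sci.} 21, 2011.
\bibitem{KA} F. Kubo, T. Ando. Means of positive linear operators. \emph{Math. Ann.} 246, 1980.
\bibitem{LHAW} L. Lami, C. Hirche, G. Adesso, A. Winter. From log-determinant inequalities to Gaussian entanglement via recoverability theory. \emph{IEEE Trans. Inform. Theory} 63, 2017.
\bibitem{Mo} P. Monk. \emph{Finite Element Methods for Maxwell's Equations}. Oxford University Press, 2003.
\bibitem{NRS} F. Nataf, F. Rogier, E. de Sturler. Optimal interface conditions for domain decomposition methods. Technical Report 301, CMAP, \'Ecole Polytechnique, 1994.
\bibitem{PD} A. Packard, J. Doyle. The complex structured singular value. \emph{Automatica} 29, 1993.
\bibitem{Pe} C. Pechstein. A unified theory of non-overlapping Robin--Schwarz methods: continuous and discrete, including cross points. arXiv:2204.03436, 2022.
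\bibitem{Pet} S. Petermichl. The sharp bound for the Hilbert transform on weighted Lebesgue spaces in terms of the classical $A_p$ characteristic. \emph{Amer. J. Math.} 129, 2007.
\bibitem{RS} G.-C. Rota, G. Strang. A note on the joint spectral radius. \emph{Indag. Math.} 22, 1960.
\bibitem{SO} R. S. Sezginer, M. L. Overton. The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices. \emph{IEEE Trans. Automat. Control} 35, 1990.
\bibitem{Sz} D. B. Szyld. The many proofs of an identity on the norm of oblique projections. \emph{Numer. Algorithms} 42, 2006.
\end{thebibliography}

\end{document}
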